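# A Polynomial Gap Between Model-Free and Model-Based Learning under Synchronous Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Speedy Q-learning and its successors store a few tables of action-values, and the best of them match the worst-case sample complexity of model-based Q-value iteration. We show that, under synchronous sampling, no algorithm with so little memory can match the model-based method on every MDP. Let $n$ be the number of state-action pairs, let $\beta=1/(1-\gamma)$, and suppose that each round supplies one independent sample for every pair. For every $\alpha\in(0,1/4)$, all large $\beta$ and every $s\le\beta^{1-4\alpha}$, we construct a family of two-action MDPs with $n=\beta^{O(1/\alpha)}$ and rewards in $\{0,1\}$. On each member, model-based Q-value iteration has error $o(\beta)$ after $\beta^{2/3+\alpha}s^{1/3}$ rounds. Any algorithm that keeps at most $ns$ bits between rounds still has error at least $\beta/2-o(\beta)$ on some member after $\beta/\ln^5\beta$ rounds. This is the error of a constant guess. The same separation holds for learning a deterministic policy.

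## 1 Introduction

Whether a learner loses anything by not building a model is an old question in reinforcement learning (RL). For finite discounted Markov decision processes (MDPs) with a generative model, the evidence has suggested that it does not. Kearns and Singh [9] proved similar bounds for the two approaches. Azar, Munos, Ghavamzadeh and Kappen [2] then introduced *speedy Q-learning* (SQL), which stores $2n$ numbers. For rewards bounded by one, they showed that after $T$ synchronous rounds, with probability at least $1-\delta$,

$$\|Q^*-Q_T\|\le \frac{2\gamma\beta^2}{T}+2\beta^2\sqrt{\frac{2\log(2n/\delta)}{T}}.\tag{1}$$

This matched the bound then known for model-based Q-value iteration (QI), with far less space. Both approaches have since been brought to the minimax rate [3, 12, 17, 18].

These comparisons concern the hardest MDPs. On an easier MDP, model-based QI can beat the minimax rate without any tuning. We ask whether the result of [2] can be improved to the same extent. Can an algorithm with the memory of SQL keep up with model-based QI on every MDP?

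We prove that it cannot, in the sampling model of [2]. There are MDPs on which model-based QI reaches a small relative error in about $\beta^{2/3}$ rounds, while algorithms with polylogarithmically many bits per pair need about $\beta$ rounds. A polynomial gap remains with $\beta^{1-c}$ bits per pair, for any fixed $c>0$. The lower bound places no restriction on the update rule or the computation, and the samples are independent. The competitor is ordinary model-based QI, which knows nothing about the construction. The gap concerns the time needed to bring the error down to a constant fraction of $\beta$; we claim none in the limit of small error.

Section 2 defines the class of algorithms. Section 3 gives the MDPs, the main theorem and a comparison with earlier work. The proofs are in Section 4, and Section 5 lists open questions.

## 2 Preliminaries

An MDP has finite state and action sets $\mathcal X$ and $\mathcal A$, a kernel $P$, rewards $r(x,a)\in[0,1]$ and a discount factor $\gamma$. We put $n=|\mathcal X||\mathcal A|$ and $\beta=1/(1-\gamma)$. The value function of a policy $\pi$ is $V^\pi$, and the optimal value and action-value functions are $V^*$ and $Q^*$. All three take values in $[0,\beta]$. We write $\|\cdot\|$ for the supremum norm and $[m]$ for $\{1,\dots,m\}$.

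In round $t$ of *synchronous sampling*, the learner receives a table $Y_t$ with entries $Y_t(x,a)\sim P(\cdot|x,a)$. All entries of all tables are independent.

**Definition 1 (Bounded memory).** An algorithm *uses $s$ bits per pair* if it has a memory $M_t\in\{0,1\}^{ns}$, updated by $M_t=\Phi_t(M_{t-1},Y_t)$, and its output is a function of $M_T$. The output consists of an estimate $Q_T$ and a deterministic stationary policy $\pi_T$. The update and output maps are arbitrary. They may depend on $\gamma$, $r$, $T$ and a random seed, none of which is charged to the memory.

SQL with $b$-bit entries uses $2b$ bits per pair. Q-learning, phased Q-learning [9] and variance-reduced Q-learning [17] use $O(b)$ bits per pair when their batch averages are accumulated round by round.

*Model-based QI* forms the empirical kernel $\hat P$ of $Y_1,\dots,Y_T$ and solves the resulting MDP. We denote its optimal action-value function by $\hat Q_T$ and any deterministic greedy policy by $\hat\pi_T$.

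Mutual information $I$ and divergence $\mathrm{KL}$ are in nats. For laws on a finite set, $H^2(\mu,\nu)=\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$ is the squared Hellinger distance. It satisfies $\mathrm{TV}^2\le H^2\le\min(2,\mathrm{KL})$, where TV is total variation distance.

## 3 The Separation

### 3.1 The Hidden-Path MDPs

Fix $\alpha\in(0,1/4)$ and an integer $1\le s\le\beta^{1-4\alpha}$. Let $h$ be the least power of two that is at least $\beta^{2/3+\alpha/4}s^{1/3}$. Let $m$ be the least power of two that is at least $h\beta^{\alpha/4}$. Put

$$g=2\lceil 15/\alpha\rceil,\qquad \ell=\lceil4\ln\beta\rceil,\qquad L=\Big\lfloor\frac{\beta}{h\ln^2\beta}\Big\rfloor .$$

For large $\beta$ we have $\beta^{2/3}\le m\le\beta$ and $L\ge\beta^\alpha$.

Elements of $[m]$ are *letters*, and elements of $[m]^g$ are *words*. The letters $1,\dots,m/h$ are called *ticks*. The MDP depends on a parameter $\theta$, which consists of letters $\sigma_1,\dots,\sigma_{L+g}$ and labels $a_{k,j}\in[m]$ for $k\in[L]$, $j\in[\ell]$. The *path* is the sequence of words

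$$v_k=(\sigma_{k+1},\dots,\sigma_{k+g}),\qquad k=0,\dots,L.$$

We call $\theta$ *regular* if all blocks of $g/2$ consecutive letters of $\sigma$ are distinct. For a regular $\theta$, the two-action MDP $\mathcal M_\theta$ is defined as follows.

**States.** For each word $u$ and each *phase* $j\in[\ell]$, there is a complete binary tree with $m-1$ states, together with $m$ *offer states* $\langle u,j,c\rangle$, $c\in[m]$. The root of the tree $(u,1)$ is the *entrance* of $u$. There is also one absorbing sink.

**Rows.** Above the last level of a tree, the two actions lead to the two children. The last level has $m$ state-action pairs, called the *rows* $(u,j,a)$, $a\in[m]$. A row draws a letter $c$ and leads to $\langle u,j,c\rangle$. The letter is uniform, except in the *planted rows* $(v_k,j,a_{k,j})$. A planted row draws $\sigma_k$ with probability $1/h$, and a uniform letter otherwise.

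**Offers.** At $\langle u,j,c\rangle$, the action *accept* leads to the entrance of the word $(c,u_1,\dots,u_{g-1})$. The action *reject* returns to the root of $(u,j)$ if $c$ is not a tick. If $c$ is a tick, it leads to the root of $(u,j+1)$, or to the sink when $j=\ell$.

**Goal.** The entrance of $v_0$ is made absorbing and has reward one. All other rewards are zero.

Accepting $\sigma_k$ at $v_k$ leads to $v_{k-1}$, so the planted rows carry the agent along the path to the goal. Elsewhere, the ticks stop it from waiting long enough for a chosen letter.

A learner that counts every transition sees all planted rows at once. With one counter per row, a learner can find a planted row if it knows which letter to count. That letter is revealed by the part of the path nearer the goal, which suggests that such a learner must uncover the path one step at a time.

### 3.2 Main Theoretical Result

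**Theorem 1.** For every $\alpha\in(0,1/4)$ there are $\beta_0$ and a function $\lambda=\lambda(\beta)\to0$ with the following property. Let $\beta\ge\beta_0$ and $1\le s\le\beta^{1-4\alpha}$. The MDPs $\mathcal M_\theta$ have $n=\beta^{O(1/\alpha)}$ pairs, and under synchronous sampling:

(a) For every regular $\theta$ and every $T\ge\beta^{2/3+\alpha}s^{1/3}$, with probability at least $1-\lambda$,

$$\|Q^*-\hat Q_T\|\le\lambda\beta\qquad\text{and}\qquad\|V^*-V^{\hat\pi_T}\|\le\lambda\beta .$$

(b) For every $T\le\beta/\ln^5\beta$ and every algorithm that uses $s$ bits per pair, there is a regular $\theta$ for which, with probability at least $1-\lambda$,

$$\|Q^*-Q_T\|\ge(\tfrac12-\lambda)\beta\qquad\text{and}\qquad\|V^*-V^{\pi_T}\|\ge(1-\lambda)\beta .$$

The range of $s$ is essentially the largest possible. With $\beta\lceil\log_2n\rceil$ bits per pair, an algorithm can store $\lfloor\beta\rfloor$ rounds and run model-based QI on them.

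The theorem also limits refinements of (1). Suppose that the second term is replaced by a multiple of the error of model-based QI on the MDP at hand. Then the exponent of $\beta$ in the first term cannot be lowered.

**Corollary 1.** Let $c\in(0,1)$ and $a,C>0$ be constants. No algorithm that uses at most $\beta^{1-c}$ bits per pair satisfies

$$\mathbb E\|Q^*-Q_T\|\le C\,\mathbb E\|Q^*-\hat Q_T\|+\frac{C\beta^{2-a}\ln^Cn}{T}$$

for all MDPs and all $T$ under synchronous sampling.

*Proof.* Take $\alpha=c/4$ and $T=\lfloor\beta/\ln^5\beta\rfloor$. Since $\beta^{2/3+\alpha}s^{1/3}\le\beta^{1-\alpha/3}$, both parts of Theorem 1 apply for large $\beta$. On the MDP from part (b), the left side is at least $\beta/2-o(\beta)$ and the right side is $o(\beta)$. ∎

### 3.3 Relation to Existing Results

#### 3.3.1 Bounds for Model-Free and Model-Based RL

The minimax sample complexity with a generative model is $\tilde\Theta(n\beta^3/\epsilon^2)$ [3, 12]. Variance-reduced Q-learning attains it for $\epsilon\le1$ [17]. A recent algorithm with nearly linear memory attains it for policy learning over the full range of $\epsilon$ [18]. Variance reduction also gives instance-dependent guarantees once the sample size passes a threshold [10]. Theorem 1 is consistent with these results. It shows that a comparison with model-based QI on each MDP requires an initial period of $\tilde\Omega(\beta)$ rounds.

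Table 1 shows the position of our family. With small memory it takes as many rounds, up to logarithms, as the hardest MDPs take with unlimited memory.

**Table 1.** Synchronous rounds needed for a $\beta/4$-optimal deterministic policy. The last two lines take $s$ polylogarithmic in $\beta$.

| MDPs | Algorithm | Rounds |
|---|---|---|
| All | Best model-based method [12] | $\tilde O(\beta)$ |
| $\mathcal M_\theta$ | Model-based QI | $\tilde O(\beta^{2/3+\alpha})$ |
| $\mathcal M_\theta$ | Any, with $s$ bits per pair | $\tilde\Omega(\beta)$ |

Earlier negative results concern narrower classes of algorithms or other settings. Li et al. [11] show that Q-learning needs $\tilde\Omega(\beta^4/\epsilon^2)$ rounds. Tu and Recht [16] compare specific algorithms in linear-quadratic control. Sun et al. [15] obtain a separation when the model-free learner sees states only through a class of value functions. We know of no earlier separation for tabular MDPs with independent samples that applies to every algorithm with nearly linear memory.

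#### 3.3.2 Lower Bounds for Streaming Algorithms

A single planted row is an instance of the *needle problem* of Andoni et al. [1], whose memory requirement was determined in [13, 5]. Lemma 5 below adapts the approach of [5], and its information measure comes from [6]. Taking expectations under a reference process that is independent of the hidden parameter is a device also used by Shamir [14].

One needle does not give our separation. A needle that leads to a known valuable state is found by an ordinary Bellman backup. We need a long chain of dependent needles, which the learner is able to uncover gradually. The new steps are the construction of such a chain on which model-based QI is stable, and the use of short time segments to split the chain into independent pieces.

## 4 Analysis

Throughout, $\alpha$ is fixed and $\beta\to\infty$. Asymptotic notation is uniform in $s$, $\theta$ and the algorithm. Counting states gives

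$$n=2\big((2m-1)\ell m^g+1\big)\le4\ell m^{g+1}.\tag{2}$$

The proof has four steps. **(i)** Lemmas 1 and 2 compute the values and show that they tolerate small relative errors in the kernel. **(ii)** Lemma 3 records two facts about Hellinger distance. **(iii)** Lemmas 4 and 5 show that, within a short segment, the planted samples form small independent clusters about which the memory retains little. **(iv)** Lemma 6 concludes that the final memory is almost independent of the far end of the path.

We interpret discounting as killing the agent with probability $1-\gamma$ at each step. A value is then $\beta$ times the probability of reaching the goal. A *trial* runs from a root through an offer to the next root or the sink, and takes $1+\log_2m$ steps. A *visit* to a word lasts until the agent accepts an offer, enters the sink or is killed. An acceptance is a *move*.

Let $\eta=1/\ln^2\beta$. A kernel $P'$ is *close* to $P$ if $(1-\eta)P\le P'\le(1+\eta)P$ entrywise. This includes $P'=P$. We write $V'$ and $Q'$ for its optimal values.

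**Lemma 1 (Values at the entrances).** Let $\theta$ be regular and $P'$ close to $P$. Then $V'=\beta-o(\beta)$ at the entrances of $v_0,\dots,v_L$, and $V'=o(\beta)$ at all other entrances.

*Proof.* We may assume $\eta\le1/2$. At $v_k$, play the planted row in every phase and accept only $\sigma_k$. A trial offers $\sigma_k$ with probability at least $1/(2h)$, and a different letter that is a tick with probability at most $3/(2h)$. Without killing, a phase therefore fails with probability at most $3/4$, and a visit lasts at most $2h$ trials in expectation. The probability of missing the goal from any $v_k$ is at most

$$L(3/4)^\ell+2Lh(1+\log_2m)/\beta=o(1).$$

Now consider any policy at a word off the path. Each trial offers a tick with probability at least $1/(2h)$, and a tick ends the phase whether or not it is accepted. A visit thus has at most $2h\ell$ trials in expectation. The probability that it ends by accepting a specified letter is at most

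$$\kappa=3h\ell/m\le\beta^{-\alpha/5}.$$

If a word begins with $\sigma_{i+1},\dots,\sigma_{i+g/2}$ for some $i\ge1$, call $\sigma_i$ its *correct letter*. By regularity, a word has at most one correct letter.

Suppose that the agent starts off the path and first joins it at $v_k$, on move $N$. Let $1\le i\le\min(N,g/2)$. The word occupied $i$ moves earlier begins with $\sigma_{k+i+1},\dots,\sigma_{k+g}$, and the letter accepted there is $\sigma_{k+i}$. Hence either the first move accepts a correct letter, or $g/2$ consecutive moves from words off the path do so.

The agent survives more than $\beta^2$ moves with probability at most $e^{-\beta}$. It therefore joins the path with probability at most

$$\kappa+\beta^2\kappa^{g/2}+e^{-\beta}=o(1),$$

since $\kappa^{g/2}\le\beta^{-3}$. ∎

**Lemma 2 (Stability).** Let $\theta$ be regular and $P'$ close to $P$. Then $\|Q'-Q^*\|=o(\beta)$. Every deterministic policy $\pi$ that is optimal for $P'$ satisfies $\|V^*-V^\pi\|=o(\beta)$ in $\mathcal M_\theta$.

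*Proof.* Fix a deterministic stationary policy and a phase of a word. The policy selects one row, with letter distribution $p$. Let $E$ consist of the ticks and the accepted letters, and put $\Gamma=\gamma^{1+\log_2m}$. The phase ends through a letter $c\in E$, or through killing, with respective probabilities

$$\frac{\Gamma p(c)}{1-\Gamma+\Gamma p(E)}\qquad\text{and}\qquad\frac{1-\Gamma}{1-\Gamma+\Gamma p(E)}.$$

Passing from $P$ to $P'$ changes each by a factor of at most $(1+\eta)/(1-\eta)$. A visit has at most $\ell$ phases, and $\ell\eta=o(1)$. So the probability of each outcome of a visit changes by a factor $1+o(1)$.

The value of a root that is not an entrance is the expected value of the outcome of its visit, maximized over policies in the case of optimal values. From any state or pair, a root or the sink is reached after at most one row, which adds at most $\eta\beta$ to the difference in values. Thus, if the values under $P$ and $P'$ differ by $o(\beta)$ at all entrances, they differ by $o(\beta)$ everywhere. This holds both for optimal values and for the values of a fixed deterministic policy. Lemma 1 now gives $\|Q'-Q^*\|=o(\beta)$.

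For the second claim, let $f_k$ and $f'_k$ be the probabilities, under $P$ and $P'$, that a visit of $\pi$ to $v_k$ does not end with a move to $v_{k-1}$. By regularity, every other move leaves the path. Lemma 1, applied at $v_L$, gives

$$1-o(1)\le\prod_{k=1}^L(1-f'_k)+o(1).$$

Hence $\sum_kf'_k=o(1)$, and so $\sum_kf_k=o(1)$. It follows that $V^\pi=\beta-o(\beta)$ at the entrances on the path. At the other entrances, $0\le V^\pi\le V^*=o(\beta)$. Thus $V^\pi$ and $V'$ differ by $o(\beta)$ at all entrances, and therefore everywhere. The first claim completes the proof. ∎

The next lemma is known up to constants: see [8, 7] for part (a) and [4] for the inequality behind part (b). We include short derivations.

**Lemma 3 (Hellinger inequalities).**

(a) Let $\mu$ and $\nu$ be the laws of two finite-state Markov chains of finite length, with a common initial state and successive kernels $\mu_i$ and $\nu_i$. Then

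$$H^2(\mu,\nu)\le5\,\mathbb E_\nu\sum_iH^2\big(\mu_i(\cdot|Z_{i-1}),\nu_i(\cdot|Z_{i-1})\big).$$

(b) Let $\Theta$ be uniform on $N$ points, and let $M$ have conditional law $\mu_\Theta$. For every law $\nu$,

$$I(\Theta;M)\le4(2+\ln N)\,\mathbb E\,H^2(\mu_\Theta,\nu).$$

*Proof.* (a) Work under $\nu$. Let $H_i^2$ be the $i$th summand and put $\xi_i=\sqrt{\mu_i(Z_i|Z_{i-1})/\nu_i(Z_i|Z_{i-1})}$. Given the past, $\mathbb E(1-\xi_i)=H_i^2/2$ and $\mathbb E(1-\xi_i)^2\le H_i^2$.

Let $\psi(z)=\max(2-z,0)^2$. For $0\le z\le2$,

$$\psi(z\xi)\le\psi(z)+2z(2-z)(1-\xi)+z^2(1-\xi)^2 .$$

For $z>2$, we have $\psi(z\xi)\le4(1-\xi)^2$. In both cases the conditional expectation of $\psi(z\xi_i)$ is at most $\psi(z)+5H_i^2$. By induction,

$$\mathbb E\,\psi\Big(\prod_i\xi_i\Big)\le1+5\,\mathbb E\sum_iH_i^2 .$$

Finally, $\psi(z)\ge1+2(1-z)$ and $H^2(\mu,\nu)=2(1-\mathbb E\prod_i\xi_i)$.

(b) Let $\bar\mu=\mathbb E\mu_\Theta$, so that $\mu_\Theta\le N\bar\mu$. The elementary inequality

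$$x\ln x-x+1\le\big(2+\ln\max(x,1)\big)(\sqrt x-1)^2\qquad(x\ge0)$$

gives $\mathrm{KL}(\mu_\Theta\|\bar\mu)\le(2+\ln N)H^2(\mu_\Theta,\bar\mu)$. The triangle inequality for $H$ and convexity of $H^2$ give $\mathbb EH^2(\mu_\Theta,\bar\mu)\le4\,\mathbb EH^2(\mu_\Theta,\nu)$. ∎

We now fix a deterministic algorithm that uses $s$ bits per pair. Draw all coordinates of $\theta$ independently and uniformly. Two given blocks of $g/2$ letters agree with probability $m^{-g/2}$, even if they overlap. So $\theta$ is regular with probability at least $1-(L+g)^2m^{-g/2}=1-o(1)$.

The rewards and all transitions outside the rows depend only on $v_0=(\sigma_1,\dots,\sigma_g)$. We give $v_0$ to the algorithm and generate the samples of the rows as follows.

Let $U_t$ be a table of independent uniform letters, one for each row. Independently for each $(k,j,t)$, declare a *hit* with probability $1/h$. The hit overwrites the entry of $U_t$ in row $(v_k,j,a_{k,j})$ by $\sigma_k$. Conflicts between hits are resolved in a fixed order. This process is defined for all $\theta$, and for regular $\theta$ it is exactly synchronous sampling from $\mathcal M_\theta$. We call $k$ the *index* of the hit, and also of the variables $\sigma_k$ and $a_{k,j}$.

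Put

$$\tau=\Big\lfloor\frac h{6g\ell}\Big\rfloor,\qquad D=\lceil3\log_2\beta\rceil,\qquad B=\Big\lfloor\frac{L-g-1}{gD}\Big\rfloor .$$

Divide the first $B\tau$ rounds into $B$ *segments* of length $\tau$. We have $B\tau=\Theta(\beta/\ln^4\beta)$. By adding rounds in which the memory is unchanged, we may assume in part (b) of the theorem that $T=B\tau$.

Within a segment, sort the hits by index and cut the list wherever two consecutive indices differ by more than $g$. The pieces are the *clusters* of the segment. For a cluster $C$, let $\theta_C$ consist of the variables $\sigma_k,\dots,\sigma_{k+g},a_{k,j}$ for all its hits $(k,j,t)$. Different clusters of one segment involve disjoint sets of variables.

**Lemma 4 (Clusters are small).** With probability at least $1-1/\beta$, every cluster of every segment has at most $D$ hits.

*Proof.* A larger cluster contains $D$ hits whose indices lie in an interval of $gD$ integers. For a given interval and segment, the number of hits is binomial with mean at most $gD\ell\tau/h\le D/6$. It reaches $D$ with probability at most $(e/6)^D\le\beta^{-3}$. There are at most $LB\le\beta^2$ choices of interval and segment. ∎

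From now on we condition on the number of hits of each $(k,j)$ in each segment, and assume the conclusion of Lemma 4. These counts determine the clusters. Given the counts, the rounds at which $(k,j)$ is hit in a segment form a uniform subset of the prescribed size. These subsets are independent of one another and of $\theta$.

**Lemma 5 (Information about one cluster).** Fix $v_0$, a segment, the memory at its start, and a cluster $C$ of that segment whose indices all exceed $g$. Fix the rounds, rows and letters of all other hits in the segment. Let $\theta_C$ be uniform, and let $M$ be the memory at the end of the segment. Then, on average over the rounds of the hits of $C$,

$$I(\theta_C;M)\le\iota:=\frac{168\,\ell sD^2}{\tau}\big(2+(g+2)D\ln m\big).$$

*Proof.* Number the rounds of the segment $1,\dots,\tau$. Regard the fixed hits as part of the algorithm, which applies them to $U_t$ before updating. In the *base process* the hits of $C$ are omitted, so this algorithm reads independent uniform tables. Let $\nu$ be the law of its final memory.

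In the base process, define for $t\le t'$

$$J(t,t')=I(U_t;M_{t'}\mid M_{t-1})=I(U_t;M_{t'}\mid U_1,\dots,U_{t-1}).$$

The equality holds because the conditional law of $(U_t,M_{t'})$ given the earlier tables depends on them only through $M_{t-1}$. By the chain rule,

$$\sum_{t\le t'}J(t,t')\le ns\qquad\text{for every }t'.\tag{3}$$

The function $J$ depends neither on $\theta_C$ nor on the rounds of the hits of $C$.

Say that a *collision* occurs if two hits of $C$ share a round, or if a hit of $C$ shares both its round and its row with another hit. The row of each hit of $C$ is uniform among the $m^{g+1}$ rows of its phase. A collision therefore has probability at most

$$\binom D2\frac1\tau+\frac{DL}{m^{g+1}}\le\frac{D^2}\tau .\tag{4}$$

Suppose that the hits of $C$ occur at distinct rounds $t_1<\dots<t_q$, and put $t_{q+1}=\tau+1$. Consider the process in which these hits are written before the fixed hits. In the absence of a collision, it is the actual process. We compare it with the base process at the times $t_1-1,\dots,t_{q+1}-1$.

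The two processes agree up to time $t_1-1$. Let $\rho$ and $c$ be the row and letter of the $i$th hit. The kernel from time $t_i-1$ to time $t_{i+1}-1$ is the base kernel conditioned on $U_{t_i}(\rho)=c$.

The pair $(\rho,c)$ is uniform over the rows of one phase and all letters. Average the KL divergence of this kernel from the base kernel over $\theta_C$ and over the base law of $M_{t_i-1}$. The result is

$$\frac1{m^{g+1}}\sum_\rho I\big(U_{t_i}(\rho);M_{t_{i+1}-1}\mid M_{t_i-1}\big)\le\frac{J(t_i,t_{i+1}-1)}{m^{g+1}}.\tag{5}$$

The inequality holds because the entries of $U_{t_i}$ are independent given $M_{t_i-1}$.

Next we average over the rounds. Label the hits of each $(k,j)$ in random order, and let $t(e)$ be the round of hit $e$. Then

$$\sum_iJ(t_i,t_{i+1}-1)\le\sum_eJ(t(e),\tau)+\sum_{e,e':\,t(e)<t(e')}J\big(t(e),t(e')-1\big).$$

Each $t(e)$ is uniform. Given $t(e')$, it takes any particular value with probability at most $2/\tau$. By (3), each single hit and each ordered pair contributes at most $2ns/\tau$ in expectation. The total is at most $2D^2ns/\tau$.

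Let $\mu_{\theta_C}$ be the actual law of $M$. Bound $H^2$ by $2$ when a collision occurs, and otherwise apply Lemma 3(a) with $H^2\le\mathrm{KL}$. Equations (2), (4) and (5) give

$$\mathbb E\,H^2(\mu_{\theta_C},\nu)\le\frac{2D^2}\tau+\frac{10D^2ns}{\tau m^{g+1}}\le\frac{42\,\ell sD^2}\tau .$$

The variable $\theta_C$ takes at most $m^{(g+2)D}$ values. Apply Lemma 3(b) for each choice of rounds, and average. ∎

To pass from one segment to all of them, put $F_b=g+bgD$, so that $F_B<L$. A cluster of segment $b$ is *near* if its smallest index is at most $F_{b-1}$, and *far* otherwise. By Lemma 4, a near cluster involves only variables of index at most $F_b$.

Define the *reference process* as follows. In each segment, near clusters use the true variables. Every far cluster $C$ uses a fresh independent copy of $\theta_C$. By induction, the reference memory after segment $b$ depends on $\theta$ only through variables of index at most $F_b$.

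**Lemma 6 (The far end stays hidden).** The laws of $(\theta,M_T)$ in the actual and reference processes are at total variation distance at most $\sqrt{5BL\iota}=o(1)$.

*Proof.* Given $\theta$ and the rounds of all hits, the memories at the ends of the segments form a Markov chain in each process. We apply Lemma 3(a), with expectation under the reference process.

Consider segment $b$, and let $\theta_{\rm far}$ collect the true variables of its far clusters. They have indices greater than $F_{b-1}$, and they are disjoint from the variables of the near clusters. In the reference process, $\theta_{\rm far}$ is therefore uniform given $v_0$, the starting memory, the near variables and the rounds of all hits.

Condition on these quantities. The reference kernel is the average of the actual kernel over $\theta_{\rm far}$. Let $M$ be drawn from the actual kernel. Since $H^2\le\mathrm{KL}$, the mean squared Hellinger distance between the two kernels is at most

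$$I(\theta_{\rm far};M)\le\sum_{C\ \rm far}I\big(\theta_C;M\mid(\theta_{C'})_{C'\ne C}\big).$$

This inequality follows from the chain rule and the independence of the $\theta_C$.

The rounds of the hits in segment $b$ are independent of $\theta$ and of the starting memory. So Lemma 5 bounds the average of each term by $\iota$. There are at most $L$ clusters in each of the $B$ segments. Lemma 3(a) now bounds the mean squared Hellinger distance between the two chains by $5BL\iota$. The bound on total variation follows from $\mathrm{TV}\le H$ and Jensen's inequality.

Finally, $B\le L\le\beta/h$ and $\tau=\Theta(h/\ln\beta)$. Hence

$$BL\iota=O\Big(\frac{\beta^2s\ln^6\beta}{h^3}\Big)=O\big(\beta^{-3\alpha/4}\ln^6\beta\big)=o(1).\qquad∎$$

**Proof of Theorem 1.** The bound on $n$ follows from (2).

(a) Only the rows are random, and every letter has probability at least $1/(2m)$ in every row. By the multiplicative Chernoff bound, $\hat P$ fails to be close to $P$ with probability at most

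$$2nm\exp\big(-\eta^2T/(6m)\big).$$

This is $o(1)$, because $T/m\ge\beta^{\alpha/2}/4$. Lemma 2 gives both conclusions.

(b) First let the algorithm be deterministic. Let $G$ be the set of words whose entrance $x$ satisfies $\max_aQ_T(x,a)>\beta/2$. Consider two events:

- $E_1$: $|G|\le L+1$ and $v_L\in G$.
- $E_2$: for some $j$, the policy $\pi_T$ leads from the root of $(v_L,j)$ to the row $(v_L,j,a_{L,j})$.

The word $v_L$ and the labels $a_{L,j}$ involve only indices greater than $F_B$. In the reference process they are therefore uniform and independent of the output. There, $E_1$ has probability at most $(L+1)/m^g$ and $E_2$ has probability at most $\ell/m$.

By Lemmas 4 and 6, $E_1\cup E_2$ has probability $o(1)$ in the actual process. Averaging over the seed extends this to randomized algorithms. Since $\theta$ is regular with probability $1-o(1)$, there is a regular $\theta$ for which $E_1\cup E_2$ has probability $o(1)$. Fix it, and let $\lambda(\beta)\to0$ dominate all the $o(1)$ terms.

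If $\|Q^*-Q_T\|<(\frac12-\lambda)\beta$, then Lemma 1 gives $G=\{v_0,\dots,v_L\}$, so $E_1$ occurs. This proves the bound for $Q_T$.

If $E_2$ does not occur, then $\pi_T$, started at an entrance, never plays a planted row of $v_L$. Its value there is unchanged when those rows are made uniform. The proof of Lemma 1, applied to the shorter path $v_0,\dots,v_{L-1}$, gives $V^{\pi_T}=o(\beta)$ at the entrance of $v_L$. In $\mathcal M_\theta$, the optimal value of that state is $\beta-o(\beta)$. This proves the bound for $\pi_T$. ∎

## 5 Conclusions and Future Work

Under synchronous sampling, the space saved by SQL and related algorithms has a statistical cost that worst-case bounds do not show. On the MDPs constructed here, model-based QI is accurate polynomially earlier than any algorithm with $\beta^{1-c}$ bits per pair can improve on a constant guess. Closing the gap on all MDPs requires nearly enough memory to store $\beta$ rounds of samples.

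We do not know whether the exponent $2/3$ in Theorem 1 can be lowered. Our argument hides every distant planted row from the learner. A family with many decoy paths might give a larger gap, but its analysis would have to allow some planted rows to be found.

The lower bound also relies on the sampling model. A learner that may query one pair many times in succession can inspect our rows one at a time. It remains to determine whether a separation holds for such adaptive sampling, or for a single trajectory of a stationary behavior policy.
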